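# What Holomorphic Deep Neural Networks Can Learn: Sharp Exponents for the Output Norm and the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-independent bounds on the generalization gap of deep neural network (DNN) surrogates require decaying first-layer weights and small row sums in the hidden layers. Their constants grow with the norm of the output layer. We determine how large this norm must be if the network is to fit its target.

Consider holomorphic targets with anisotropy $j^{-s}$, and tanh networks of any depth and width with first-layer weights $O(j^{-t})$, where $s,t>1$ and $t\ge s-\frac12$. Up to an arbitrarily small change of exponent, accuracy $\delta$ costs output norm $\delta^{-\lambda}$, with $1+\lambda=\max\{\frac{t}{s-1/2},\frac{t-1}{s-1}\}$.

We deduce the exact worst-case order of output-penalized training on random points. The matching choice $t=s$ has order $s-1+\frac1{4s}$. The best choice is $t=2s-1$. Its order $s-\frac34$ misses the minimax order by exactly $\frac14$.

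These losses occur for symmetric, coercive, affine-parametric equations. We prove that the diffusion equation with Hölder coefficients escapes them.

## 1 Introduction

In uncertainty quantification and design one repeatedly evaluates a *data-to-observable* (DtO) map
$$g:U=[-1,1]^d\to\mathbb R,$$
where $d$ is large and each evaluation requires a PDE solve. A DNN surrogate $\phi$ is fitted to $N$ evaluations by making a *training error* $\mathcal E_T$ small. Its quality is measured by the *generalization error* $\mathcal E_G=\|g-\phi\|_{L^2}$.

Longo, Mishra, Rusch and Schwab [19] proved that, on higher-order quasi-Monte Carlo (QMC) points, the gap between these errors decays at a rate independent of $d$. They take $g$ holomorphic on polytubes determined by a summable sequence $(\beta_j)$, and force $\phi$ to be holomorphic through the conditions
$$|W^{(1)}_{ij}|\le\beta_j,\qquad \sum_j|W^{(\ell)}_{ij}|\le\kappa\quad(1<\ell<L),\tag{1.1}$$
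with $\kappa=\pi/4$ for tanh. The output layer is unrestricted. However, its $\ell^1$ norm $A(\phi)$ is the bound on the holomorphic extension that (1.1) supplies. The architecture-independent estimate of [19, §3.3] therefore takes the form
$$|\mathcal E_G-\mathcal E_T|\le C\,(1+A(\phi))\,N^{-\rho}.\tag{1.2}$$
Keller, Kuo, Nuyens and Sloan [15] obtain explicit derivative bounds under analogous conditions. They propose a regularization that matches the first-layer decay to the target. Random networks are treated in [8].

These results leave $\mathcal E_T$ to be observed, and (1.2) is useful only if $\mathcal E_T$ can be made small with moderate $A(\phi)$. This raises a question: *at what output norm can the networks allowed by this theory fit the targets that it allows, and is matching the decay the right choice?*

Existing approximation results measure other costs. Rates in terms of network size are known for shallow tanh networks [7]. Nearly minimax sampling rates are known for polynomial methods [1], for networks with handcrafted hidden layers, and for some minimizers over fully connected networks [2]. Spectral Barron bounds for parametric elliptic problems are derived from holomorphy in [6]. Approximation under norm constraints is studied for finite smoothness and fixed dimension in [10, 13]. We know of no result that determines the cost under (1.1).

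Let the target have anisotropy $j^{-s}$, and let the first-layer weights be $O(j^{-t})$. Put
$$\lambda=\max\Big\{\frac{t-s+\frac12}{s-\frac12},\ \frac{t-s}{s-1}\Big\},\qquad r=\frac{t-\frac12}{1+\lambda}.\tag{1.3}$$
Our *contributions* are the following. Exponents are exact up to an arbitrary $\eta>0$.

- The worst-case output norm for accuracy $\delta$ is $\delta^{-\lambda}$. One hidden layer attains this, and no depth or width improves it (Theorem 3.10). For $t=s$, the best order that (1.2) can certify is $\rho(1-\frac1{2s})$.
- Output-penalized training on random points has worst-case error $N^{-r}$, and no penalty parameter does better. With a prescribed bound on the output norm, no training set guarantees more (Theorem 3.13). The order $r$ is largest at $t=2s-1$, where it equals $s-\frac34$. The minimax order is $s-\frac12$.
- For the affine-parametric diffusion equation with Hölder coefficients and $t=s$, output norm $\delta^{-\eta}$ suffices, and training attains order $s-\frac12$ (Theorem 4.1).

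All three results rest on one observation. The conditions (1.1) bound the derivative tensors of $\phi$ in a *nuclear* norm, whereas holomorphy bounds only their entries.

Section 2 fixes the setting and Section 3 contains the analysis. The diffusion equation is treated in Section 4, and Section 5 discusses the scope of the results.

## 2 Deep learning with admissible networks

Fix $s,t>1$ with $t\ge s-\frac12$, so that $\lambda\ge0$. Fix also $\varepsilon>0$ and $0<\kappa<1$. The cube $U$ carries the uniform probability measure, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(U)$. Passing to the box $[0,1]^d$ of [19] rescales first-layer weights by 2. Constants never depend on $d$, on the architecture, or on the target within its class.

### 2.1 Holomorphic DtO maps

**Definition 2.1.** The class $\mathcal H_{s,\varepsilon}$ consists of the functions that are real on $U$, and holomorphic and bounded by 1 on
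$$\mathcal O=\Big\{z\in\mathbb C^d:\ \sum_j j^{-s}\operatorname{dist}(z_j,[-1,1])<\varepsilon\Big\}.$$

The set $\mathcal O$ is the union of the admissible polytubes of [19] for $\beta_j=j^{-s}$. On it,
$$\sum_j j^{-s}|z_j|\le\Sigma:=\zeta(s)+\varepsilon.\tag{2.1}$$
By the identity theorem, these functions are real at all real points of $\mathcal O$.

### 2.2 Deep neural networks

**Definition 2.2.** A network
$$\phi(y)=W^{(L)}\tanh\big(\cdots\tanh(W^{(1)}y+b^{(1)})\cdots\big)+b^{(L)}$$
with scalar output and $L\ge2$ is *admissible*, written $\phi\in\mathcal N_{t,K}$, if it satisfies (1.1) with $\beta_j=Kj^{-t}$. It is *shallow* if $L=2$. Its *output norm* is
$$A(\phi)=\sum_j|W^{(L)}_j|+|b^{(L)}|.$$

Depth, widths and biases are arbitrary. The constant $K>0$ is compatible with [19], since enlarging $(\beta_j)$ preserves the holomorphy of the target.

### 2.3 Loss functions

For training points $y^{(1)},\dots,y^{(N)}$, put $\|f\|_N^2=N^{-1}\sum_i f(y^{(i)})^2$. Then $\mathcal E_T(\phi)=\|g-\phi\|_N$ and $\mathcal E_G(\phi)=\|g-\phi\|$. The estimate (1.2) suggests the loss
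$$\mathcal J_\mu(\phi)=\mathcal E_T(\phi)^2+\mu^2A(\phi)^2,\qquad \mu>0.$$
We call $\hat\phi\in\mathcal N_{t,K}$ *trained with parameter $\mu$* if
$$\mathcal J_\mu(\hat\phi)\le2\inf\{\mathcal J_\mu(\phi):\phi\in\mathcal N_{t,K}\text{ shallow}\}.\tag{2.2}$$
This covers every minimizer, up to a factor 2, over any admissible family that contains the shallow networks. Trained networks exist: the infimum is positive unless the data vanish, and in that case the zero network qualifies.

## 3 Analysis of admissible networks

Write $B=\{w\in\mathbb R^d:|w_j|\le j^{-t}\text{ for all }j\}$. Let $\mathcal P_k$ be the space of real homogeneous polynomials of degree $k$ on $\mathbb R^d$.

**Definition 3.1.** The *nuclear norm* of $P\in\mathcal P_k$ is
$$\|P\|_*=\min\Big\{\sum_m|c_m|:\ P(h)=\sum_mc_m\prod_{i=1}^k(w_{m,i}\cdot h),\ \ w_{m,i}\in B\Big\}.$$

This is a weighted form of a classical tensor norm [9]. It satisfies $\|PP'\|_*\le\|P\|_*\|P'\|_*$, and it does not increase when some variables are set to zero. We write $T_kf(y)\in\mathcal P_k$ for the Taylor term $h\mapsto D^kf(y)[h,\dots,h]/k!$.

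### 3.1 Quantified regularity of deep neural networks

Part (a) below is the strip argument of [19, Proposition 3.8]. Part (b) strengthens entrywise derivative bounds, such as those of [15], to nuclear bounds. Majorant series are also used for networks in [8].

**Proposition 3.2.** *There are $\varepsilon',R>0$, depending only on $K$ and $\kappa$, such that every $\phi\in\mathcal N_{t,K}$ satisfies*

*(a) $\phi\in A(\phi)\,\mathcal H_{t,\varepsilon'}$;*

*(b) $\|T_k\phi(y)\|_*\le A(\phi)R^k$ for all $y\in\mathbb R^d$ and $k\ge1$.*

*Proof.* (a) For $|\Im z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\Im\tanh z|\le\tan|\Im z|$. Choose $v\in(0,\pi/4]$ with $\kappa\tan v\le v$, and put $\varepsilon'=v/K$. By induction over the layers, all pre-activations have imaginary part at most $v$ in modulus on the domain of $\mathcal H_{t,\varepsilon'}$. This proves (a).

(b) Put $S_0=(1-\kappa)/4$, $R=K/S_0$ and
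$$S(f)=\sum_{k\ge1}R^{-k}\|T_kf(y)\|_*.$$
On $\mathbb R$ we have $|\tanh'|\le1$, and Cauchy's estimate gives $|\tanh^{(m)}|/m!\le(4/\pi)^m$. If $S(f)\le S_0$, composition of Taylor series yields
$$S(\tanh f)\le S_0+\sum_{m\ge2}(4S_0/\pi)^m\le S_0+4S_0^2=(2-\kappa)S_0.$$
First-layer pre-activations have $S\le K/R=S_0$. Since $\kappa(2-\kappa)\le1$, this bound passes to every hidden layer. Hence $S(\phi)\le(2-\kappa)S_0A(\phi)\le A(\phi)$. ∎

**Lemma 3.3.** *Let $I_1,\dots,I_k\subset\{1,\dots,d\}$ be disjoint. Put*
$$c(w_1,\dots,w_k)=\sum_{j_i\in I_i}c_{j_1\dots j_k}\prod_i(w_i)_{j_i},\qquad P(y)=c(y,\dots,y).$$
*Then every $\phi\in\mathcal N_{t,K}$ satisfies*
$$|\langle\phi,P\rangle|\le A(\phi)\,k!\,R^k\sup_{w_i\in B}|c(w_1,\dots,w_k)|.$$

*Proof.* Integration by parts gives
$$\langle\phi,P\rangle=\int_U\sum_{j_i\in I_i}c_{j_1\dots j_k}\,\partial_{j_1}\!\cdots\partial_{j_k}\phi(y)\prod_i\frac{1-y_{j_i}^2}{2}.$$
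The derivative is the coefficient of $h_{j_1}\cdots h_{j_k}$ in $T_k\phi(y)$. In a product $\prod_i(w_i\cdot h)$, this coefficient is $\sum_\pi\prod_i(w_{\pi(i)})_{j_i}$, summed over the $k!$ permutations. Multiplying the $j$-th coordinate by $(1-y_j^2)/2$ preserves $B$. So the integrand is at most $k!\,\|T_k\phi(y)\|_*\sup|c|$ in modulus, and Proposition 3.2(b) applies. ∎

**Remark 3.4.** For depth at most a fixed $L$, Proposition 3.2 holds for every $\kappa$, with constants depending on $L$. It suffices to start the two inductions from small enough $v$ and $S_0$. All results below therefore extend to that setting, which is the one in [15].

### 3.2 Two families of hard targets

The first family has fixed degree and many variables. It is in the tradition of the multilinear forms of Bohnenblust and Hille [4], and of the random tensors used by Varopoulos [21]; see also [5]. The second family has high degree and few variables.

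**Proposition 3.5.** *Let $K,\eta>0$. For all sufficiently small $\delta$ and all $d\ge\delta^{-\eta}$, there is $g\in\mathcal H_{s,\varepsilon}$ with $\|g\|=\delta$ such that*
$$\|g-\phi\|\ge\tfrac12\delta-\delta^{1+\lambda-\eta}A(\phi)\qquad\text{for all }\phi\in\mathcal N_{t,K}.\tag{3.1}$$

*Proof.* It suffices to find $g_0\in\mathcal H_{s,\varepsilon}$, a polynomial $P\ne0$ and $\gamma\le\delta^{1+\lambda-\eta}$ with
$$\|g_0\|\ge\delta,\qquad\langle g_0,P\rangle\ge\tfrac12\|g_0\|\|P\|,\qquad|\langle\phi,P\rangle|\le\gamma A(\phi)\|P\|.\tag{3.2}$$
Indeed, take $g=\delta g_0/\|g_0\|$ and test $g-\phi$ against $P/\|P\|$.

*Case 1: $t\le2s-1$, so that $1+\lambda=t/(s-\frac12)$.* Fix a large $k$. For each $n$ there are $n\times n$ matrices $G_1,\dots,G_n$, with entries $\pm n^{-1/2}$, such that
$$\Big\|\sum_av_aG_a\Big\|_{\rm op}\le10|v|_2\qquad(v\in\mathbb R^n).\tag{3.3}$$
To see this, choose independent signs $\sigma_{abc}$. For fixed unit vectors $v,x,z$, Hoeffding's inequality bounds the probability that $|\sum\sigma_{abc}v_ax_bz_c|>5\sqrt n$ by $2e^{-25n/2}$. Take a union bound over three $\frac16$-nets of the sphere, each of size at most $13^n$. Passing from the nets to the spheres costs a factor 2.

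For $1\le i\le k$, let $D_i$ be a diagonal sign matrix, and put
$$X_i(y)=D_i\sum_{a=1}^ny_{in+a}G_a,\qquad P(y)=e_1^{\top}X_k(y)\cdots X_1(y)e_1.$$
Each of the $n^k$ coefficients of $P$ is a sum of $n^{k-1}$ terms of modulus $n^{-k/2}$. For independent random $D_i$ these terms are orthogonal, so each coefficient has mean square $1/n$. We can therefore fix the $D_i$ so that
$$\|P\|^2\ge3^{-k}n^{k-1}.$$
By (3.3), the multilinear form of $P$ is bounded by $(10n^{1/2-t})^k$ on $B^k$. Lemma 3.3 gives the last inequality of (3.2) with $\gamma=C_kn^{1/2-kt}$.

Let $X(y)=\sum_jy_jB_j$ be the symmetric block tridiagonal matrix on $(\mathbb R^n)^{k+1}$ with zero diagonal blocks and subdiagonal blocks $X_1(y),\dots,X_k(y)$. Then $\|B_j\|_{\rm op}\le10$, and $\|X(y)\|_{\rm op}\le20\sqrt n$ on $U$. Put $\tau=((k+1)n)^{-s}/(20\Sigma)$. By (2.1), $\|\tau X(z)\|_{\rm op}\le\frac12$ on $\mathcal O$. Let $e'$ and $e''$ be the copies of $e_1$ in the first and last blocks. Then
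$$g_0(y)=\tfrac12\,e''^{\top}(I-\tau X(y))^{-1}e'\tag{3.4}$$
belongs to $\mathcal H_{s,\varepsilon}$.

In the Neumann series for (3.4), the powers below $k$ contribute nothing. By parity, neither does the power $k+1$. Hence
$$|g_0-\tfrac12\tau^kP|\le(20\tau\sqrt n)^{k+2}\le C_kn^{3/2-2s}\,\tau^k\|P\|\quad\text{on }U.$$
Since $s>1$, the middle inequality of (3.2) holds for large $n$, and
$$\|g_0\|\ge c_kn^{-k(s-1/2)-1/2}.$$
Choose the largest $n$ for which the right side is at least $\delta$. Then
$$\gamma\le C_k\,\delta^{(kt-1/2)/(k(s-1/2)+1/2)}.$$
The exponent tends to $1+\lambda$ as $k\to\infty$. For $k$ large and then $\delta$ small, we get both $\gamma\le\delta^{1+\lambda-\eta}$ and $(k+1)n\le\delta^{-\eta}\le d$.

*Case 2: $t>2s-1$, so that $1+\lambda=(t-1)/(s-1)$.* Put
$$P=y_1\cdots y_k,\qquad g_0=(k/\Sigma)^k\,k!^{-s}P.$$
By (2.1) and the arithmetic–geometric mean inequality, $g_0\in\mathcal H_{s,\varepsilon}$. Also $\|g_0\|\ge(\sqrt3\Sigma)^{-k}k!^{1-s}$. Choose the largest $k$ for which this lower bound is at least $\delta$. Then $k=o(\log(1/\delta))$ and $k!^{1-s}=\delta^{1+o(1)}$. Lemma 3.3 gives
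$$\gamma=(\sqrt3R)^kk!^{1-t}=\delta^{1+\lambda+o(1)}.\qquad∎$$

**Remark 3.6.** The target (3.4) is a linear observable of the equation $(I-\sum_jy_j\tau B_j)u=e'$. The operator is symmetric with spectrum in $[\frac12,\frac32]$, and $\|\tau B_j\|_{\rm op}\le j^{-s}$. For $t\le2s-1$, symmetry, coercivity and affine dependence therefore do not lower the cost.

### 3.3 Emulation by shallow neural networks

For $J\ge2$, split $y=(y',y'')$ into the *head* $j<J$ and the *tail* $j\ge J$. The tail may be empty. Let $m<J$ be the number of head variables, and put
$$h_0=\frac{\varepsilon}{4\zeta(s)},\qquad Q=[-1-h_0,1+h_0]^m,\qquad \zeta_J=\sum_{j=J}^\infty j^{-t},\qquad\theta_J=3e\zeta_J.$$
As in [3], we reach networks by way of cosines. The first lemma uses the standard cutoffs of Ehrenpreis; see [12, §§1.3–1.4].

**Lemma 3.7.** *Let $h>0$, $Q_h=[-1-h,1+h]^m$ and $n>m$. There is a kernel*
$$\Phi_n(y,x)=\frac{\chi(x)}{|Q_h|}\sum_\omega\cos(\omega\cdot(y-x)),\qquad0\le\chi\le1,$$
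*with at most $Cn^m$ frequencies, all satisfying $|\omega|_\infty\le Cn$, such that*
$$\Big|F(y)-\int_{Q_h}\Phi_n(y,x)F(x)\,dx\Big|\le Cn^me^{-n}\qquad(y\in[-1,1]^m).$$
*This holds for every $F$ that is holomorphic and bounded by 1 on $\{\max_j\operatorname{dist}(z_j,[-1,1])<2h\}$. Here $C=C(m,h)$.*

*Proof.* Convolve the indicator of $[-1-\frac h2,1+\frac h2]$ with $n$ copies of the uniform density on $[-\frac h{2n},\frac h{2n}]$. The result equals 1 on $[-1,1]$ and is supported in $[-1-h,1+h]$. Its $i$-th weak derivative is bounded by $(2n/h)^i$ for $i\le n$. Let $\chi$ be its $m$-fold tensor product.

Cauchy's estimate and Leibniz's rule give $|\partial_j^n(\chi F)|\le(3n/h)^n$. The Fourier coefficient of $\chi F$ on $Q_h$ at $\omega\ne0$ is thus at most $e^{-n}(\Omega/|\omega|_\infty)^n$, where $\Omega=3en/h$. Truncating the Fourier series at $|\omega|_\infty\le\Omega$ proves the claim. ∎

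**Proposition 3.8.** *Let $g\in\mathcal H_{s,\varepsilon}$ and $0<\delta\le1\le M$. Suppose that for each $x\in Q$ there are finitely many $P_k^x\in\mathcal P_k$, depending only on the tail variables, with*
$$\Big\|g(x,\cdot)-\sum_kP^x_k\Big\|\le\delta,\qquad\sum_k\theta_J^k\|P_k^x\|_*\le M.$$
*Then for each $\eta\in(0,1)$ there is a shallow $\phi\in\mathcal N_{t,K}$ with*
$$\|g-\phi\|\le C\delta(M/\delta)^\eta,\qquad A(\phi)\le CM(M/\delta)^\eta.$$
*The constants $K$ and $C$ depend only on $J,\eta,s,t,\varepsilon$.*

*Proof.* Put $n=J+\lceil\log(M/\delta)\rceil$. Let $\mathcal C(\Omega)$ be the closed convex hull in $C(U)$ of the functions $\cos(\omega\cdot y+\vartheta)$, with $\omega\in\Omega B$ and $\vartheta\in\mathbb R$. These sets are symmetric, and $\mathcal C(\Omega)\mathcal C(\Omega')\subset\mathcal C(\Omega+\Omega')$.

*The tail.* For $w_1,\dots,w_k\in B$ supported in the tail and independent signs $\sigma_i$, polarization gives
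$$\prod_{i=1}^k(w_i\cdot y)=\frac{k^k}{k!}\,\mathbb E\big[\sigma_1\cdots\sigma_k(w_\sigma\cdot y)^k\big],\qquad w_\sigma=\frac1k\sum_i\sigma_iw_i\in B.$$
Apply Lemma 3.7 in one variable, with $h=1$, to $F(u)=(u/3)^k$. Substitute $u=w_\sigma\cdot y/\zeta_J\in[-1,1]$, and use $k^k/k!\le e^k$. It follows that $\sum_kP_k^x$ lies within uniform distance $CMne^{-n}\le Cn\delta$ of $CMn\,\mathcal C(Cn)$.

*The head.* Lemma 3.7 with $h=h_0$ applies to $g(\cdot,y'')$. Thus $g$ lies within uniform distance $Cn^J\delta$ of
$$\int_Q\Phi_n(y',x)\,g(x,y'')\,dx.$$
For each $x$ we have $\Phi_n(\cdot,x)\in Cn^J\mathcal C(Cn)$. So the integrand lies within $L^2$ distance $Cn^{J+1}\delta$ of $CMn^{J+1}\mathcal C(C_1n)$, for a constant $C_1$. The distance to a convex set is a convex function. Hence the same holds for $g$, with a larger $C$.

*From cosines to neurons.* Put $\tau=\eta n/2$, $a=\pi/(2\tau)$ and $K=2C_1/\eta$. The function $\tanh(\cdot+a)-\tanh(\cdot-a)$ is the convolution $\mathbf 1_{[-a,a]}*\operatorname{sech}^2$. Its Fourier transform at $\tau$ is $2\pi/\sinh(\pi\tau/2)$. Therefore
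$$\cos(\tau u+\vartheta)=\frac{\sinh(\pi\tau/2)}{2\pi}\int_{\mathbb R}\big[\tanh(u-b+a)-\tanh(u-b-a)\big]\cos(\tau b+\vartheta)\,db.$$
For $\omega\in C_1nB$, take $u=(\omega/\tau)\cdot y$ and note that $\omega/\tau\in KB$. Since $|u|\le K\zeta(t)$ and $a\le\pi/\eta$, the bracket is at most $Ce^{-2|b|}$.

Restrict the integral to $|b|\le n$ and take a fine Riemann sum. This gives a shallow admissible network with uniform error $Ce^{-n}$ and output norm $Cne^{\pi\eta n/4}$. By convexity, the same bounds hold for every element of $\mathcal C(C_1n)$. Altogether,
$$\|g-\phi\|\le Cn^{J+1}\delta,\qquad A(\phi)\le CMn^{J+2}e^{\pi\eta n/4}.$$
These imply the stated bounds, since $\pi/4<1$. ∎

The exponent $\lambda$ enters the upper bound through the next lemma.

**Lemma 3.9.** *Let $\eta\in(0,1)$, and let $J$ be a sufficiently large power of two. For each $\delta\in(0,1]$ there is a downward closed set $\Gamma$ of tail multi-indices with*
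$$\sum_{\nu\in\Gamma}3^{|\nu|}\le2\delta^{-1/(s-1/2)-\eta}$$
*and the following property. For all $g\in\mathcal H_{s,\varepsilon}$ and $x\in Q$, there are $P_k^x\in\mathcal P_k$ with exponents in $\Gamma$ such that*
$$\Big\|g(x,\cdot)-\sum_kP_k^x\Big\|\le2\delta^{1-\eta},\qquad\sum_k\|P_k^x\|_*\le2\delta^{-\lambda-\eta}.$$

*Proof.* The function $F=g(x,\cdot)$ is holomorphic and bounded by 1 near $\{\sum_{j\ge J}j^{-s}|z_j|\le\varepsilon/2\}$. For large $J$ this set contains the closed unit polydisc. So the Taylor series $\sum a_\nu y^\nu$ of $F$ converges absolutely and uniformly on the cube.

Divide the tail into blocks $I_l=[2^l,2^{l+1})\cap\{1,\dots,d\}$. Say that $\nu$ has *type* $\mathbf k=(k_l)$ if $\sum_{j\in I_l}\nu_j=k_l$ for all $l$. Let $F_{\mathbf k}$ be the part of the series of type $\mathbf k$. With products over $k_l>0$, put
$$k=\sum_lk_l,\qquad \Pi=\prod_l2^{lk_l},\qquad Z=\prod_l\max\{1,2^l/k_l\}^{k_l},\qquad q=\Pi^{1-s}Z^{-1/2}.$$
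Write $\binom k{\mathbf k}=k!/\prod_lk_l!$. Since $1\le Z\le\Pi$, we have
$$\Pi^{t-s}Z^{1/2}\le q^{-\lambda},\qquad Z\le q^{-1/(s-1/2)}.\tag{3.5}$$
Indeed, after taking logarithms the first inequality is affine in $\log Z$. At $Z=\Pi$ and $Z=1$ it reduces to the two terms defining $\lambda$. The second inequality follows from $Z^{s-1}\le\Pi^{s-1}$.

The number of $\nu$ whose type is componentwise at most $\mathbf k$ is bounded by
$$\prod_l\binom{2^l+k_l}{k_l}\le(2e)^kZ.\tag{3.6}$$
For $\nu$ of type $\mathbf k\neq0$, Cauchy's estimate with radii $\varepsilon\nu_jj^s/(2k)$ gives
$$|a_\nu|\le(2e/\varepsilon)^k\,\frac{k!}{\nu!}\,\Pi^{-s}.\tag{3.7}$$
This also holds for $\nu=0$.

*The $L^2$ norm.* All moments $\int y^\nu$ are nonnegative. Replacing the coefficients by their bounds (3.7) therefore does not decrease the norm, and
$$\|F_{\mathbf k}\|\le(2e/\varepsilon)^k\,\Pi^{-s}\binom k{\mathbf k}\prod_l\Big\|\Big(\sum_{j\in I_l}y_j\Big)^{k_l}\Big\|.$$
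Comparison with Gaussian moments, and the trivial bound, show that the $l$-th factor is at most $(2^l\min\{k_l,2^l\})^{k_l/2}$. Hence
$$\|F_{\mathbf k}\|\le C_0^k\binom k{\mathbf k}q.\tag{3.8}$$
Here and below, $C_0\ge6e$ depends only on $t$ and $\varepsilon$.

*The nuclear norm.* Let the $z_j$ be independent and uniform on the unit circle. Then
$$F_{\mathbf k}(y)=\mathbb E\Big[H(z)\Big(\sum_jz_jj^{-t}y_j\Big)^k\Big],\qquad H(z)=\sum_{\nu\text{ of type }\mathbf k}a_\nu\frac{\nu!}{k!}\Big(\prod_jj^{t\nu_j}\Big)\bar z^\nu.$$
The real and imaginary parts of $(z_jj^{-t})_j$ lie in $B$. Expanding the power and taking real parts gives $\|F_{\mathbf k}\|_*\le2^k\mathbb E|H|$. By Parseval's identity and (3.5)–(3.7),
$$\|F_{\mathbf k}\|_*\le C_0^k\,\Pi^{t-s}Z^{1/2}\le C_0^kq^{-\lambda}.\tag{3.9}$$

*Summation.* Since $q\le\Pi^{1-s}$, the multinomial theorem gives, for large $J$,
$$\sum_{\mathbf k}C_0^k\binom k{\mathbf k}q^\eta\le\sum_{k\ge0}\Big(C_0\sum_{2^l\ge J}2^{-l\eta(s-1)}\Big)^k\le2.\tag{3.10}$$
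Keep the finitely many types with $q\ge\delta$, and group the corresponding $F_{\mathbf k}$ by degree to form the $P_k^x$. Let $\Gamma$ consist of all $\nu$ whose type is at most a kept type.

Discarded types satisfy $q\le\delta^{1-\eta}q^\eta$. Kept types satisfy $q^{-p}\le\delta^{-p-\eta}q^\eta$ for every $p\ge0$. With (3.10), the error bound now follows from (3.8), the nuclear bound from (3.9), and the bound on $\Gamma$ from (3.5) and (3.6). ∎

### 3.4 Estimate on the output norm

**Theorem 3.10.** *Let $\eta>0$.*

*(a) There are $K_0$ and $C$ such that, for all $d$, $g\in\mathcal H_{s,\varepsilon}$ and $\delta\in(0,1)$, some shallow $\phi\in\mathcal N_{t,K_0}$ satisfies*
$$\|g-\phi\|\le\delta,\qquad A(\phi)\le C\delta^{-\lambda-\eta}.$$

*(b) For every $K$, all sufficiently small $\delta$ and all $d\ge\delta^{-\eta}$, there is $g\in\mathcal H_{s,\varepsilon}$ such that every $\phi\in\mathcal N_{t,K}$ with $\|g-\phi\|\le\delta$ satisfies*
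$$A(\phi)\ge\delta^{-\lambda+\eta}.$$

*Proof.* (a) Apply Lemma 3.9 with small parameters $\eta'$ and $\delta'$, and with $J$ so large that $\theta_J\le1$. Proposition 3.8, with the same $\eta'$, gives error $C\delta'^{\,1-O(\eta')}$ and output norm $C\delta'^{\,-\lambda-O(\eta')}$. Fix $\eta'$ small enough and solve for $\delta'$.

(b) Apply Proposition 3.5 with $4\delta$ and $\eta/2$. ∎

By Maurey's sampling argument [3, Lemma 1], width $O(1+A(\phi)^2\delta^{-2})$ suffices in (a). For $t=s$ we have $\lambda=1/(2s-1)>0$. Removing the algebraic growth requires slowing the first-layer decay by a full half power.

**Corollary 3.11.** *Suppose that a family of training sets satisfies (1.2) for all $d$, $g\in\mathcal H_{s,\varepsilon}$ and $\phi\in\mathcal N_{t,K}$. Let*
$$b_N=\sup_{d,\,g}\ \inf_{\phi\in\mathcal N_{t,K}}\big[\mathcal E_T(\phi)+(1+A(\phi))N^{-\rho}\big],$$
*which is, up to a constant, the best error that (1.2) certifies. For $\eta>0$ and large $N$, we have $b_N\ge N^{-\rho/(1+\lambda)-\eta}$. If $K$ is large enough, depending on $\eta$, then also $b_N\le N^{-\rho/(1+\lambda)+\eta}$.*

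*Proof.* By (1.2), replacing $\mathcal E_T$ with $\mathcal E_G$ changes the bracket by at most a constant factor. Apply Theorem 3.10 with $\delta=N^{-\rho/(1+\lambda)}$ and a smaller $\eta$. ∎

### 3.5 Estimate on the generalization error

We now turn from the certified error to the actual error. "With high probability" means with probability tending to 1 as $N\to\infty$, uniformly in $d$ and in the target. The next proof is the dyadic argument of Krieg and Ullrich [16]; related estimates for holomorphic maps appear in [1].

**Proposition 3.12.** *Let the training points be independent and uniform, and let $\eta,\varepsilon'>0$. With high probability,*
$$\|f\|\le2\|f\|_N+N^{-(t-1/2)+\eta}\qquad\text{for all }f\in\mathcal H_{t,\varepsilon'}.$$

*Proof.* Fix $p\in(\frac12,t-\frac12)$. Apply Lemma 3.9 with $(t,\varepsilon')$ in place of $(s,\varepsilon)$ and with a small $\eta'$. Tensor its polynomial space with the head polynomials of coordinate degree at most $C\log(2/\delta)$. The latter approximate each $f(\cdot,y'')$ within $\delta$, by Chebyshev truncation. The orthogonal projection onto the tensor product thus has error at most $3\delta^{1-\eta'}$.

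The orthonormal Legendre polynomials satisfy $L_\nu^2\le\prod_j(2\nu_j+1)$ on $U$, and $2\nu_j+1\le3^{\nu_j}$. For those spanning the tensor product, we get
$$\sum_\nu L_\nu^2\le C\log^{2J}(2/\delta)\,\delta^{-1/(t-1/2)-\eta'}.$$
Take $\delta^{1-\eta'}=2^{-ip}$ with $\eta'$ small, and form cumulative sums of these spaces. This gives nested spaces $V_i$, spanned by Legendre polynomials, whose projections $\pi_i$ satisfy
$$\sup_U\sum_{L_\nu\in V_i}L_\nu^2\le C2^i,\qquad\|f-\pi_if\|\le C2^{-ip}.$$
In particular $\|\pi_if-\pi_{i-1}f\|_\infty\le C2^{i(1/2-p)}$, so $\pi_if\to f$ uniformly.

We use the matrix Chernoff inequality [20, Theorem 5.1.1]. If $G$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\Lambda$, and $\mathbb EG=I$, then
$$\mathbb P\big(\lambda_{\min}(G)\le\tfrac12\big)\le ne^{-1/(8\Lambda)},\qquad\mathbb E\|G\|_{\rm op}\le2+\Lambda\log n.$$
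For the empirical Gram matrix $G_i$ of $V_i$, we have $n\le C2^i$ and $\Lambda\le C2^i/N$.

Choose $i_0$ with $2^{i_0}\le N/\log^2N<2^{i_0+1}$. Simultaneously for all $f$,
$$\|f-\pi_{i_0}f\|_N\le\Xi:=C\sum_{i>i_0}\|G_i\|_{\rm op}^{1/2}2^{-ip}.$$
Since $p>\frac12$, we have $\mathbb E\,\Xi\le C2^{-i_0p}$. With high probability, therefore, $\Xi\le2^{-i_0p}\log N$ and $\lambda_{\min}(G_{i_0})\ge\frac12$. On this event,
$$\|f\|\le C2^{-i_0p}+\sqrt2\,(\|f\|_N+\Xi).$$
Take $p$ close to $t-\frac12$. ∎

**Theorem 3.13.** *Let $\eta\in(0,1)$, and let $r$ be given by (1.3). In (a) and (b), the training points are independent and uniform.*

*(a) Fix $K$ sufficiently large, depending on $\eta$. For each $g\in\mathcal H_{s,\varepsilon}$, with high probability every network trained with $\mu=N^{1/2-t}$ satisfies*
$$\mathcal E_G\le N^{-r+\eta}.$$

*(b) Fix any $K$. For large $N$ and $d\ge N\log N$, there is $g\in\mathcal H_{s,\varepsilon}$ such that, with high probability, every network trained with any $\mu>0$ satisfies*
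$$\mathcal E_G\ge N^{-r-\eta}.$$

*(c) Fix any $K$. Let $N$ be large and $d\ge2N$. Take any $N$ training points and any budget $\bar A$, and consider the networks in $\mathcal N_{t,K}$ with $A(\phi)\le\bar A$. For some $g\in\mathcal H_{s,\varepsilon}$, either all of them have $\mathcal E_G\ge N^{-r-\eta}$, or one of them has $\mathcal E_T=0$ and $\mathcal E_G\ge N^{-r-\eta}$.*

*Proof.* (a) Let $\phi^*$ be given by Theorem 3.10(a), with $\delta=N^{-r}$ and a small $\eta'$. Since $r(1+\lambda)=t-\frac12$, we have $\mu A(\phi^*)\le CN^{-r+r\eta'}$. By Markov's inequality, $\mathcal E_T(\phi^*)\le\delta\log N$ with high probability. Then (2.2) gives
$$\mathcal E_T(\hat\phi)+\mu A(\hat\phi)\le CN^{-r+r\eta'}.$$
By Proposition 3.2(a), $\hat\phi-\phi^*\in(A(\hat\phi)+A(\phi^*))\mathcal H_{t,\varepsilon'}$. Proposition 3.12 yields
$$\|\hat\phi-\phi^*\|\le2\|\hat\phi-\phi^*\|_N+\big(A(\hat\phi)+A(\phi^*)\big)\mu N^{\eta'}\le CN^{-r+(r+1)\eta'}.$$
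Choosing $(r+1)\eta'<\eta$ proves (a).

For (b) and (c), put
$$\delta=4N^{-r-\eta},\qquad A_N=\delta N^{t-1/2+\eta/2},\qquad\eta'=\frac{\eta}{4(r+\eta)}.$$
Let $g$ be the target of Proposition 3.5 for $\delta$ and $\eta'$. It is available because $\delta^{-\eta'}\le N\le d$. We have $\delta^{1+\lambda-\eta'}A_N\le C\delta N^{-\eta/4}$. So for large $N$, (3.1) gives
$$A(\phi)\le A_N\quad\Longrightarrow\quad\|g-\phi\|\ge\delta/4=N^{-r-\eta}.\tag{3.11}$$

(b) We show that a single neuron interpolates the data with output norm $A_N/2$. By (2.2), every trained network then has output norm at most $A_N$, whatever $\mu$ is, and (3.11) applies.

We use a random embedding of the kind found in [14]. Let $m=\lfloor N\log N\rfloor$, and let $Y_j=(y_j^{(i)})_{i\le N}\in\mathbb R^N$ for $j\le m$. For a unit vector $u$, the second moment of $Y_j\cdot u$ is $\frac13$ and its fourth moment is at most $\frac13$. Hölder's inequality gives $\mathbb E|Y_j\cdot u|\ge\frac13$. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] give
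$$\mathbb E\sup_{|u|_2=1}\Big|\sum_{j\le m}\big(|Y_j\cdot u|-\mathbb E|Y_j\cdot u|\big)\Big|\le4\,\mathbb E\Big|\sum_{j\le m}\sigma_jY_j\Big|_2\le4\sqrt{mN}=o(m).$$
So with high probability, $\sum_j|Y_j\cdot u|\ge m|u|_2/6$ for all $u$. By separation, $\sum_j[-1,1]Y_j$ then contains the Euclidean ball of radius $m/6$. Thus every $v\in\mathbb R^N$ with $|v|_2\le Km^{1-t}/6$ has the form $v_i=w\cdot y^{(i)}$ for some $w\in KB$.

With high probability, also $\|g\|_N\le\delta\log N$. For large $N$, the numbers $v_i=\operatorname{artanh}(2g(y^{(i)})/A_N)$ are then well defined, and
$$|v|_2\le4N^{1-t-\eta/2}\log N\le Km^{1-t}/6.$$
The corresponding neuron $\frac12A_N\tanh(w\cdot y)$ interpolates the data.

(c) If $\bar A\le A_N$, use (3.11). Otherwise take the zero target. Let $w$ be an extreme point of the polytope of vectors supported in $\{1,\dots,2N\}$ that satisfy
$$|w|_\infty\le K(2N)^{-t},\qquad w\cdot y^{(i)}=0\quad(i\le N).$$
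At least $N$ coordinates of $w$ attain the bound, and $|w\cdot y|\le K$ on $U$. The admissible network $\phi=A_N\tanh(w\cdot y)$ has zero training error, while
$$\|\phi\|\ge A_N\frac{\tanh K}{K}\,\frac{|w|_2}{\sqrt3}\ge c\,\delta N^{\eta/2}\ge N^{-r-\eta}.\qquad∎$$

**Remark 3.14.** Explicitly,
$$r=\begin{cases}\big(s-\frac12\big)\big(1-\frac1{2t}\big),&t\le2s-1,\\[4pt](s-1)\big(1+\frac1{2(t-1)}\big),&t\ge2s-1.\end{cases}$$
The first branch increases in $t$ and the second decreases. Hence the unique optimum is $t=2s-1$, with $r=s-\frac34$.

For comparison, the minimax order over all methods is $s-\frac12$; see [1]. In our setting, Proposition 3.12 with $t=s$ shows that any interpolant from $\mathcal H_{s,\varepsilon}$ attains this order. Linear functions chosen as in (c) show that it cannot be improved.

## 4 Elliptic parametric PDEs

Let $D$ be a bounded $C^{1,\alpha}$ domain, $0<\alpha<1$, or the unit square. Consider
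$$-\operatorname{div}(a(\cdot,y)\nabla u)=f,\qquad u\in H_0^1(D),\qquad a(\cdot,y)=\bar a+\sum_{j\le d}y_j\psi_j.$$
Let $g(y)=G(u(\cdot,y))$, with $f\in L^\infty(D)$ and $G\in H^{-1}(D)$. Assume that
$$\bar a\in C^\alpha(\overline D),\qquad\|\psi_j\|_{C^\alpha}\le C_\psi j^{-s},\qquad a\ge a_0>0\ \text{ on }D\times U.$$
By Remark 3.6, the abstract variational structure alone cannot improve on Theorem 3.10. Hölder regularity does improve on it, because Hölder estimates extend to vector-valued functions with the same constant.

**Theorem 4.1.** *Let $t=s$ and $\eta>0$. There are $K$ and $C$, independent of $d$, with the following properties. For each $\delta\in(0,1)$, some shallow $\phi\in\mathcal N_{s,K}$ satisfies*
$$\|g-\phi\|\le\delta,\qquad A(\phi)\le C\delta^{-\eta}.$$
*On independent uniform points, with high probability every network trained with $\mu=N^{1/2-s}$ satisfies $\mathcal E_G\le N^{-(s-1/2)+\eta}$.*

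*Proof.* Put $\varepsilon=a_0/(2C_\psi)$. Then $\Re a\ge a_0/2$ on $\mathcal O$. By the complex Lax–Milgram lemma, $g$ is a bounded multiple of an element of $\mathcal H_{s,\varepsilon}$.

Fix a real $y\in\mathcal O$. We use the Schauder estimate [11, Theorems 8.16, 8.33 and 8.34]: the solution $v\in H_0^1$ of $-\operatorname{div}(a\nabla v)=f+\operatorname{div}F$ satisfies
$$\|v\|_{C^{1,\alpha}}\le C_S\big(\|f\|_\infty+\|F\|_{C^\alpha}\big).\tag{4.1}$$
The constant depends only on $D$, $\alpha$, $a_0$ and $\|a(\cdot,y)\|_{C^\alpha}$. By (2.1), it is uniform in $y$ and $d$.

For the square, reflect $\bar a$ and the $\psi_j$ evenly, and $f$ oddly, to the torus $(\mathbb R/2\mathbb Z)^2$. The mean-zero periodic solution is odd in each variable and restricts to $u$. In this case we use (4.1) on the torus, where it follows from the interior estimate.

Regard the Taylor terms of $u$ at $y$ as functions $u_k:\overline D\to(\mathcal P_k,\|\cdot\|_*)$. For $k\ge1$ they satisfy
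$$-\operatorname{div}(a\nabla u_k)=\operatorname{div}(\Psi\nabla u_{k-1}),$$
where $\Psi(\xi)\in\mathcal P_1$ is the linear form $h\mapsto\sum_j\psi_j(\xi)h_j$.

Define Hölder norms as the maximum of the relevant suprema and difference quotients, over all spatial components. On $\mathcal P_1$, the nuclear norm of $h\mapsto w\cdot h$ is $\max_jj^s|w_j|$. Hence $\|\Psi\|_{C^\alpha}\le C_\psi$.

The Hölder norm of a $\mathcal P_k$-valued function $V$ is the supremum of the Hölder norms of $\ell\circ V$, over linear functionals $\ell$ of norm at most 1. These functionals commute with the differential operators. So (4.1) holds for $\mathcal P_k$-valued functions, with the same constant. By submultiplicativity of the nuclear norm,
$$\|u_k\|_{C^{1,\alpha}}\le C_S\|\Psi\nabla u_{k-1}\|_{C^\alpha}\le2C_SC_\psi\|u_{k-1}\|_{C^{1,\alpha}}.$$
Since $\ell(T_kg(y))=G(\ell\circ u_k)$, we conclude that
$$\|T_kg(y)\|_*\le C_2^{\,k+1}\qquad(k\ge0),$$
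with $C_2\ge1$ independent of $y$ and $d$.

Choose $J$ with $C_2\theta_J\le\frac12$ and $\zeta_J<\varepsilon/2$. For $x\in Q$, let $P_k^x$ be $T_kg(x,0)$ restricted to the tail variables. These terms sum uniformly to $g(x,\cdot)$, and
$$\sum_k\theta_J^k\|P_k^x\|_*\le2C_2.$$
After normalizing $g$, Proposition 3.8 therefore applies with the same $M$ for every $\delta$. This proves the first claim. The second follows from the proof of Theorem 3.13(a), with $\lambda$ replaced by 0. ∎

**Example 4.2.** The elliptic experiment in [19, §4.3] uses the unit square and
$$\psi_{(k_1,k_2)}(\xi)=(k_1^2+k_2^2)^{-5/2}\sin(k_1\pi\xi_1)\sin(k_2\pi\xi_2).$$
After ordering, $\|\psi_j\|_{C^\alpha}\le Cj^{-5/2+\alpha/2}$. Theorem 4.1 thus yields every order below 2, uniformly in $d$. For the full holomorphic class with $s=\frac52$, the order is $1.6$ with matching weights and $1.75$ with the optimal decay $t=4$.

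## 5 Discussion

The weight conditions of [19] were designed to make a network holomorphic in the same sense as its target. They also make its derivatives nuclear, and a holomorphic target need not have this property. The exponent $\lambda$ measures the difference exactly.

Faster first-layer decay makes networks easier to determine from samples, but makes targets more expensive to represent. For the full holomorphic class, these effects balance best at $t=2s-1$. For the diffusion equation the target is itself nuclear, so matching its decay, as in [15, 19], already gives order $s-\frac12$.

Several limitations should be kept in mind.

- We determine exponents only. In the upper bounds, $K$ depends on $\eta$, and the constants may be large.
- The training results concern approximate minimizers in the sense of (2.2). We do not show that gradient descent finds them.
- Theorem 3.13(b) concerns random points. For deterministic points, including the QMC sets of [15, 18, 19], our negative results are Corollary 3.11 and Theorem 3.13(c).
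- The training lower bounds use $d\ge2N$ or more, a fixed power-law profile, and the output norm. They do not rule out better rates under other regularizations. In particular, a network can be much smaller than $A(\phi)$ on the polytubes, through cancellation.
- Theorem 4.1 treats the exact DtO map. Carrying its proof over to finite element approximations would require a mesh-uniform substitute for (4.1).
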